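# Convergence of the multipliers in augmented Lagrangian methods for $\mathcal L^p$-constrained problems in finitely many variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iusem and Gárciga Otero introduced inexact augmented Lagrangian methods for convex problems with constraints in $\mathcal L^p(\Omega)$. Their proof that the whole sequence of multipliers converges weakly needs a weakly continuous duality mapping, which excludes $\mathcal L^p[0,1]$ for $p\ne2$. We ask what happens when there are finitely many variables, as in semi-infinite programming. Assuming that a Karush-Kuhn-Tucker pair exists and that the regularization parameters are bounded, we prove weak convergence for every $p\in(1,\infty)$, every $\sigma$-finite $\Omega$ and every power $r>1$ of the norm as dual regularization. Convergence is strong on the union of the supports of the optimal multipliers.

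Strong convergence on all of $\Omega$ can fail with a single variable. For one variable and a strongly convex objective we find the exact threshold, both for the classical method of multipliers and for its version with a quadratic proximal term, when the parameters are also bounded away from zero. The multipliers converge strongly if the derivatives of the constraints are Lipschitz continuous with a constant in $\mathcal L^p$. For every weaker modulus of continuity and every infinite dimensional $\mathcal L^p$, they fail to do so on some problem with objective $x^2/2$ and a unique Karush-Kuhn-Tucker pair.

**Keywords:** augmented Lagrangian, semi-infinite programming, Lagrange multipliers, weak convergence, strong convergence, Bregman distance.

## 1 Introduction

The method of multipliers is due to Hestenes [7] and Powell [12]. Rockafellar [13] showed that, for convex programs, it is the proximal point method applied to the dual problem. Butnariu and Iusem [5] carried it over to the problem

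$$(P)\qquad \min g(x)\quad\text{s.t.}\quad G(\omega,x)\le0\ \text{ a.e. in }\Omega,$$

where $g$ and $G(\omega,\cdot)$ are convex and $G(x):=G(\cdot,x)$ belongs to $\mathcal L^p=\mathcal L^p(\Omega)$. The multipliers $y^k$ lie in $\mathcal L^q$, where $1/p+1/q=1$, and are regularized by $h(y)=\frac1r\|y\|_q^r$. Let $h^*$ be the conjugate of $h$, put $u^k=h'(y^k)$, and write $D_f(x,x')=f(x)-f(x')-\langle f'(x'),x-x'\rangle$. Given a bounded sequence of parameters $\lambda_k>0$, the iteration is

$$x^{k+1}\in\operatorname{argmin}_x\Big\{g(x)+\lambda_kh^*\big((u^k+\lambda_k^{-1}G(x))^+\big)+\lambda_kD_f(x,x^k)\Big\},\tag{1}$$

$$u^{k+1}=\big(u^k+\lambda_k^{-1}G(x^{k+1})\big)^+.\tag{2}$$

For $f=0$ we call this the *classical method*. For strictly convex $f$ it is the *doubly augmented Lagrangian method* of Iusem and Gárciga Otero [9]. They also gave two inexact versions, Algorithms III and IV, based on the error criteria of Solodov and Svaiter [15], [16].

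Theorem 6 of [9] says that, if a Karush-Kuhn-Tucker (KKT) pair exists, the iterates are bounded and their weak cluster points are optimal. Weak convergence of the whole sequence is obtained there only when $\Omega$ is countable and $r=q$, or when $p=r=2$. These are the cases in which $h'$ is known to be weak-to-weak continuous. Strong convergence is not considered.

Even in Hilbert spaces, proximal point iterates need not converge strongly, as Güler [6] showed using an example of Baillon [2]; see also Hundal [8]. For safeguarded multiplier methods in Banach spaces, local strong convergence of the multipliers is known under an error bound, which follows from second order and strict qualification conditions [10]. The existence of augmented Lagrange multipliers in semi-infinite programming is studied in [14], and the behavior of the method on problems which may have no KKT pair in [1].

In this paper we take $x\in\mathbb R^n$ and ask how much of the convergence theory for finitely many constraints survives. We have not found this question in the literature. The dual space remains infinite dimensional, but the dual function is now very special: for $n=1$ it is the infimum of a one-parameter family of affine functions.

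Section 2 describes the methods. In Section 3 we prove that, whenever a KKT pair exists, all of them produce weakly convergent multipliers, with no restriction on $p$, $r$ or the $\sigma$-finite space $\Omega$ (Theorem 1). The proof splits $u^k$ into a finite dimensional part and a monotone part. We borrow this device from the analysis of projection methods in Hilbert lattices by Bauschke and Borwein [3] and by Borwein, Sims and Tam [4]. Here it has to absorb nonlinear constraints and a nonlinear $h'$.

In Section 4 we take $n=1$, a strongly convex $g$, and constraints satisfying

$$|G'_x(\omega,x)-G'_x(\omega,x')|\le\kappa(\omega)\,\varphi(|x-x'|)\qquad(x\neq x'),\tag{3}$$

where $\kappa\in\mathcal L^p$ and $\varphi$ is positive and nondecreasing. Suppose that $f=0$ or $f=x^2/2$, that $\inf\lambda_k>0$, and that $\mathcal L^p$ is infinite dimensional. We prove that (3) guarantees strong convergence of the multipliers in (1)–(2) if and only if $\liminf_{t\downarrow0}\varphi(t)/t<\infty$ (Theorems 2 and 3, Corollary 2). Thus Lipschitz derivatives suffice, while Hölder and even log-Lipschitz derivatives do not. The counterexample follows the idea of [2] and [6] of passing almost all of the norm from each coordinate to the next, on ever slower time scales. What is new is that a single real variable can drive the whole process.

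## 2 The methods and their basic properties

We fix a $\sigma$-finite measure space $(\Omega,\mathcal A,\mu)$ and exponents $p,r\in(1,\infty)$, with conjugates $q,s$. The functions $g$ and $G(\omega,\cdot)$ are convex and differentiable on $\mathbb R^n$. For every $x$, the function $G(x)$ and the components of $G'(x):=G'_x(\cdot,x)$ belong to $\mathcal L^p$. We write $\langle u,y\rangle=\int uy\,d\mu$ and $L(x,y)=g(x)+\langle G(x),y\rangle$.

A KKT pair is a pair $(x,y)$ with $G(x)\le0$, $y\ge0$, $\langle G(x),y\rangle=0$ and $L'_x(x,y)=0$. These pairs are the saddle points of $L$ on $\mathbb R^n\times\mathcal L^q_+$, so they form a product $X\times Y$ of closed convex sets. **We assume throughout that $X\times Y\neq\emptyset$ and $\sup_k\lambda_k<\infty$.**

We have $h^*(u)=\frac1s\|u\|_p^s$. The maps $h'$ and $(h^*)'$ are inverse to each other and uniformly continuous on bounded sets ([9], Proposition 2). If $u=h'(y)\ne0$, then

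$$y=\|u\|_p^{s-p}|u|^{p-2}u,\qquad \|y\|_q^r=\|u\|_p^s,\qquad D_h(\eta,y)=h(\eta)+h^*(u)-\langle u,\eta\rangle.\tag{4}$$

In the classical method $f=0$, and we assume that the minimizers in (1) exist. In the other methods $f:\mathbb R^n\to\mathbb R$ is differentiable and strictly convex, and $f'$ is onto. In finite dimension this gives conditions H1–H5 of [9]. Put $F(x,y)=f(x)+h(y)$.

The methods start from $z^0=(x^0,y^0)$ with $y^0\ge0$. Given $z^k=(x^k,y^k)$ and a trial point $\tilde x^k$, define

$$\tilde u^k=\big(u^k+\lambda_k^{-1}G(\tilde x^k)\big)^+,\qquad \tilde y^k=(h^*)'(\tilde u^k),\qquad \tilde z^k=(\tilde x^k,\tilde y^k),$$

$$N^k=\lambda_k(\tilde u^k-u^k)-G(\tilde x^k),\qquad v^k=\big(L'_x(\tilde z^k),\,-G(\tilde x^k)-N^k\big).$$

Note that $N^k\ge0$ and $\langle N^k,\tilde y^k\rangle=0$.

**Algorithm III.** Fix $\sigma\in[0,1]$. The trial point must satisfy

$$\big|L'_x(\tilde z^k)+\lambda_k[f'(\tilde x^k)-f'(x^k)]\big|\le\sigma\lambda_k\begin{cases}D_F(\tilde z^k,z^k)&\text{if }\|\tilde z^k-z^k\|<1,\\ \inf_{\|z-z^k\|=1}D_F(z,z^k)&\text{otherwise.}\end{cases}$$

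Then $z^{k+1}$ minimizes $D_F(\cdot,z^k)$ on the hyperplane $\{z:\langle v^k,z-\tilde z^k\rangle=0\}$.

**Algorithm IV.** Fix $\sigma\in[0,1)$. Define $z^{k+1}$ by $F'(z^{k+1})=F'(z^k)-\lambda_k^{-1}v^k$, so that $y^{k+1}=\tilde y^k$. The trial point must satisfy $D_F(\tilde z^k,z^{k+1})\le\sigma D_F(\tilde z^k,z^k)$.

Both algorithms stop only upon finding a KKT pair, and we consider infinite runs. In the exact iteration (1)–(2) we put $\tilde z^k=z^{k+1}$. The optimality condition for (1) is

$$L'_x(z^{k+1})=\lambda_k[f'(x^k)-f'(x^{k+1})].$$

The doubly augmented Lagrangian method is an admissible run of both algorithms.

Given $\bar x\in X$, we write

$$a=G'(\bar x),\qquad R(x)=G(x)-G(\bar x)-a\cdot(x-\bar x)\ge0.$$

**Proposition 1.** *For the classical method and for Algorithms III and IV there are numbers $t_k>0$, equal to $1/\lambda_k$ except in Algorithm III, such that:*

*i) $u^{k+1}=u^k+t_k\big(G(\tilde x^k)+N^k\big)$.*

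*ii) For every $\bar z=(\bar x,\bar y)\in X\times Y$,*

$$D_F(\bar z,z^{k+1})\le D_F(\bar z,z^k)-t_k\Big[D_g(\tilde x^k,\bar x)+\langle R(\tilde x^k)+N^k,\bar y\rangle\Big].$$

*iii) $\{y^k\}$ is bounded, its weak cluster points lie in $Y$, and $\|y^k-\tilde y^k\|_q\to0$. In Algorithms III and IV, $\{x^k\}$ is bounded and its cluster points lie in $X$.*

*iv) In Algorithm IV, $\sum_k\big[D_F(\tilde z^k,z^k)+D_F(\tilde z^k,z^{k+1})\big]<\infty$.*

*Proof.* By Propositions 12 and 13 of [9], Algorithms III and IV are instances of Algorithms I and II of that paper, applied to an operator whose zeroes are the KKT pairs. For these two algorithms, (iii) and (iv) are therefore contained in Theorems 2 and 3, formula (40) and Proposition 9 of [9].

We claim that in all cases

$$F'(z^{k+1})=F'(z^k)-t_kv^k,\qquad D_F(\bar z,z^{k+1})\le D_F(\bar z,z^k)-t_k\langle v^k,\tilde z^k-\bar z\rangle.\tag{5}$$

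For Algorithm IV this is the definition together with Lemma 4 of [9].

For Algorithm III the equality is the Lagrange rule. The proof of Proposition 8 of [9] gives $\langle v^k,z^k-\tilde z^k\rangle>0$, so $z^{k+1}\ne z^k$. Hence

$$t_k\langle v^k,z^k-\tilde z^k\rangle=\langle F'(z^k)-F'(z^{k+1}),z^k-z^{k+1}\rangle>0,$$

and $t_k>0$.

For the classical method the equality holds because the first component of $v^k$ vanishes. In these last two cases $\langle v^k,z^{k+1}-\tilde z^k\rangle=0$, and the three-point identity gives

$$D_F(\bar z,z^{k+1})=D_F(\bar z,z^k)-D_F(z^{k+1},z^k)-t_k\langle v^k,\tilde z^k-\bar z\rangle.\tag{6}$$

This proves (5), and with it (i).

Convexity of $L(\cdot,\tilde y^k)$ and the relation $\langle N^k,\tilde y^k\rangle=0$ give

$$\langle v^k,\tilde z^k-\bar z\rangle\ge L(\tilde x^k,\bar y)-L(\bar x,\tilde y^k)+\langle N^k,\bar y\rangle.$$

We have $L(\bar x,\tilde y^k)\le L(\bar z)$. Since $L'_x(\bar z)=0$, we also have $L(\tilde x^k,\bar y)-L(\bar z)=D_g(\tilde x^k,\bar x)+\langle R(\tilde x^k),\bar y\rangle$. Item (ii) follows.

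It remains to check (iii) for the classical method. By (6), $\{y^k\}$ is bounded and $D_h(y^{k+1},y^k)\to0$. Hence $y^{k+1}-y^k\to0$ ([9], Propositions 2 and 5) and $u^{k+1}-u^k\to0$. The function $\Phi=\inf_xL(x,\cdot)$ satisfies

$$\Phi(y^{k+1})=L(x^{k+1},\bar y)+\langle G(x^{k+1}),y^{k+1}-\bar y\rangle\ge L(\bar z)+\lambda_k\langle u^{k+1}-u^k,y^{k+1}-\bar y\rangle.$$

As $\Phi$ is weakly upper semicontinuous, each weak cluster point $y\ge0$ satisfies $\Phi(y)\ge L(\bar z)=g(\bar x)$. Thus $(\bar x,y)$ is a saddle point. □

## 3 On the weak convergence of the dual sequence

We first isolate the constraints which carry some optimal multiplier.

**Lemma 1.** *There is $\hat y\in Y$ such that every $y\in Y$ vanishes a.e. outside $\Omega_0:=\{\hat y>0\}$.*

*Proof.* Let $\nu$ be a finite measure equivalent to $\mu$, and choose $y_m\in Y$ such that $\nu(\{y_m>0\})$ tends to $\sup_{y\in Y}\nu(\{y>0\})$. Let $\hat y\in Y$ be a convergent convex combination of the $y_m$ with positive weights. Then $\hat y$ attains the supremum. Since $(y+\hat y)/2\in Y$ for every $y\in Y$, the conclusion follows. □

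Put $\Omega_1=\Omega\setminus\Omega_0$. Fix $\bar x\in X$ and define

$$S_k=\sum_{i<k}t_i(\tilde x^i-\bar x)\in\mathbb R^n.$$

**Proposition 2.** *The sequence $\{a\cdot S_k\}$ is bounded in $\mathcal L^p(\Omega_0)$, and $\{u^k\}$ is relatively compact in the norm of $\mathcal L^p(\Omega_0)$.*

*Proof.* By complementarity, $G(\bar x)=0$ a.e. on $\Omega_0$. So Proposition 1(i) gives, on $\Omega_0$,

$$u^k=u^0+a\cdot S_k+V_k,\qquad V_k=\sum_{i<k}t_i\big(R(\tilde x^i)+N^i\big).$$

The functions $V_k$ are nonnegative and increase with $k$. By Proposition 1(ii), $\langle V_k,\hat y\rangle\le D_F((\bar x,\hat y),z^0)$. As $\{u^k\}$ is bounded in $\mathcal L^p$, the numbers $\langle|a\cdot S_k|,\hat y\rangle$ are bounded.

On the finite dimensional space $\{a\cdot\xi:\xi\in\mathbb R^n\}\subset\mathcal L^p(\Omega_0)$, the map $w\mapsto\langle|w|,\hat y\rangle$ is a norm. Hence $\{a\cdot S_k\}$ is bounded, and relatively compact, in $\mathcal L^p(\Omega_0)$. Then $\{V_k\}$ is also bounded in $\mathcal L^p(\Omega_0)$, and it converges there by monotone convergence. □

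When $r\ne q$, the values of $y^k$ on $\Omega_0$ also depend on the norm of $u^k$ on $\Omega_1$, where we have no compactness. The next lemma deals with this.

**Lemma 2.** *Let $w,w'\in\mathcal L^p_+$, and let $\rho\ge\|w\|_p$ and $\rho'\ge\|w'\|_p$ be positive. Put $y=\rho^{s-p}w^{p-1}$ and $y'=(\rho')^{s-p}(w')^{p-1}$. If*

$$\langle w-w',y\rangle=\langle w-w',y'\rangle=\frac{\rho^s-(\rho')^s}{s}=:\Delta,$$

*then $\rho=\rho'$ and $w=w'$.*

*Proof.* By symmetry we may assume that $\rho\ge\rho'$. Suppose that $\rho>\rho'$, so that $\Delta>0$. Write $\|w\|_p=\tau\rho$ and $\|w'\|_p=\tau'\rho'$, with $\tau,\tau'\in[0,1]$. By Hölder's inequality,

$$\rho^{s-1}\tau^{p-1}(\tau\rho-\tau'\rho')\le\Delta\le(\rho')^{s-1}(\tau')^{p-1}(\tau\rho-\tau'\rho').$$

The second inequality gives $\tau\rho>\tau'\rho'$, and then the two together give $\tau\le\tau'$. Consequently

$$\Delta\le(\rho')^{s-1}(\tau')^p(\rho-\rho')\le(\rho')^{s-1}(\rho-\rho'),$$

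which contradicts the strict convexity of $t\mapsto t^s/s$. So $\rho=\rho'$. Then $\langle w-w',w^{p-1}-(w')^{p-1}\rangle=0$, and $w=w'$. □

**Theorem 1.** *Under the assumptions of Section 2, let $\{z^k\}$ be generated by the classical method, by Algorithm III or by Algorithm IV. Then:*

*i) In Algorithms III and IV, $\{x^k\}$ converges to a point of $X$.*

*ii) $\{y^k\}$ converges weakly to some $\bar y\in Y$, and $\{\|y^k\|_q\}$ converges.*

*iii) $y^k\to\bar y$ strongly in $\mathcal L^q(\Omega_0)$.*

*iv) $y^k\to\bar y$ strongly in $\mathcal L^m(A)$ whenever $1\le m<q$ and $\mu(A)<\infty$.*

*Proof.* By Proposition 1(ii), $D_F(z,z^k)$ converges for every $z\in X\times Y$. Let $x,x'\in X$ be cluster points of $\{x^k\}$ in Algorithm III or IV. Taking $z=(x,\hat y)$ and $z=(x',\hat y)$ and subtracting, we see that $f'(x^k)\cdot(x-x')$ converges. Therefore $(f'(x)-f'(x'))\cdot(x-x')=0$, so $x=x'$. This proves (i). It follows, for all the methods, that

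$$\lim_kD_h(\eta,y^k)\ \text{ exists for every }\eta\in Y.\tag{7}$$

All weak cluster points of $\{y^k\}$ vanish on $\Omega_1$. Hence

$$y^k\rightharpoonup0\quad\text{in }\mathcal L^q(\Omega_1).\tag{8}$$

If $\liminf_k\|u^k\|_p=0$, then $0\in Y$, and (7) with $\eta=0$ shows that $y^k\to0$ strongly. In that case there is nothing more to prove, so assume that $\liminf_k\|u^k\|_p>0$.

By Proposition 2, every subsequence has a further subsequence along which

$$u^k1_{\Omega_0}\to w\ \text{ strongly},\qquad \|u^k\|_p\to\rho>0.$$

Clearly $\rho\ge\|w\|_p$. Along this subsequence, (4) shows that $y^k1_{\Omega_0}\to y:=\rho^{s-p}|w|^{p-2}w$ strongly. By (8), $y$ is a weak cluster point of $\{y^k\}$. Thus $y\in Y$ and $w\ge0$. By (4) and Lemma 1, the limit in (7) equals

$$h(\eta)+\rho^s/s-\langle w,\eta\rangle.$$

If another subsequence yields $(w',\rho',y')$, then $\langle w-w',\eta\rangle=(\rho^s-(\rho')^s)/s$ for all $\eta\in Y$. Taking $\eta=y$ and $\eta=y'$, Lemma 2 gives $(w,\rho)=(w',\rho')$. Together with (8), this proves (ii) and (iii).

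Finally, $\tilde y^k\ge0$, so

$$\int_{A\cap\Omega_1}|y^k|\,d\mu\le\int_{A\cap\Omega_1}y^k\,d\mu+2\int_A|y^k-\tilde y^k|\,d\mu\to0.$$

Interpolating with the bound in $\mathcal L^q$ and using (iii), we obtain (iv). □

**Corollary 1.** *In Theorem 1, $\{y^k\}$ converges strongly if and only if $\int_{\Omega_1}|y^k|^q\,d\mu\to0$. This holds, in particular, if some optimal multiplier is positive almost everywhere.*

## 4 Strong convergence for problems in one variable

From now on $n=1$ and $f(x)=\theta x^2/2$. The value $\theta=0$ corresponds to the classical method, and $\theta=1$ to Algorithm IV, which includes the doubly augmented Lagrangian method. In both cases $t_k=1/\lambda_k$ and

$$u^{k+1}=\big(u^k+t_kG(\tilde x^k)\big)^+,\qquad \theta(x^{k+1}-x^k)+t_kL'_x(\tilde x^k,y^{k+1})=0.\tag{9}$$

### 4.1 Constraints with Lipschitz continuous derivatives

**Theorem 2.** *Under the assumptions of Section 2, let $n=1$, let $g$ be strongly convex, and suppose that (3) holds with $\varphi(t)=t$ and $\kappa\in\mathcal L^p$. Then the multipliers generated by the classical method, or by Algorithm IV with $f(x)=x^2/2$, converge strongly in $\mathcal L^q$.*

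*Proof.* After a translation, $X=\{0\}$. By Proposition 1(ii) and strong convexity, $\sum t_k(\tilde x^k)^2<\infty$. Since $\inf t_k>0$, also $\sum(\tilde x^k)^2<\infty$. If $\theta=1$, Proposition 1(iv) gives $\sum(x^{k+1}-x^k)^2<\infty$. Hence

$$\sum_k\theta\,|\tilde x^k|\,|x^{k+1}-x^k|<\infty.\tag{10}$$

Put $W_0=0$ and $W_k=u^0+\sum_{i<k}t_iR(\tilde x^i)$ for $k\ge1$. As $0\le R(x)\le\kappa x^2/2$, these functions increase to some $W\in\mathcal L^p$.

The first relation in (9) is Lindley's recursion [11], and we unroll it in the usual way. Suppose that $u^{k+1}(\omega)>0$. Let $j$ be the last index in $\{1,\dots,k\}$ with $u^j(\omega)=0$, or $j=0$ if there is none. No truncation occurs at $\omega$ in steps $j,\dots,k$. Since $G(0)\le0$, we get, at $\omega$,

$$u^{k+1}\le W_{k+1}-W_j+a\,(S_{k+1}-S_j).\tag{11}$$

With $M_k=\max_{j\le k}|S_j|$, it follows that

$$0\le u^k\le W+2M_k|a|.\tag{12}$$

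We may assume that $\lim_k\|u^k\|_p>0$, since otherwise $y^k\to0$. By (4),

$$\int_{\Omega_1}u^ky^k\,d\mu=\|y^k\|_q^{r-q}\int_{\Omega_1}(y^k)^q\,d\mu,$$

and the last integral converges by Theorem 1(ii)–(iii). In view of Corollary 1, (8) and (12), it suffices to prove that

$$\liminf_k\,M_k\int_{\Omega_1}|a|\,y^k\,d\mu=0.\tag{13}$$

If $\{M_k\}$ is bounded, (13) follows from (8). So let $M_k\to\infty$. By Proposition 2, $a=0$ a.e. on $\Omega_0$, and therefore $g'(0)=-\langle a,\bar y\rangle=0$. Put $m_k=M_{k+1}-M_k$. We will show that

$$\sum_km_k\langle|a|,y^{k+1}\rangle<\infty.\tag{14}$$

This implies (13), because $M_k\uparrow\infty$ forces $\sum m_k/M_{k+1}=\infty$.

A nonzero term of (14) has $|S_{k+1}|=M_{k+1}>M_k$. By the symmetry $x\mapsto-x$, it is enough to sum over

$$I=\{k:S_{k+1}=M_{k+1}>M_k\}.$$

We write $|a|=a+2a^-$, where $a^-=\max\{-a,0\}$, and estimate the two parts separately.

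For $k\in I$ we have $0<m_k\le S_{k+1}-S_k=t_k\tilde x^k$, so $\tilde x^k>0$. Monotonicity of the derivatives and $g'(0)=0$ give $\langle a,y^{k+1}\rangle\le L'_x(\tilde x^k,y^{k+1})$. By (9),

$$m_k\langle a,y^{k+1}\rangle\le\theta\,|\tilde x^k|\,|x^{k+1}-x^k|,$$

and the right hand side is summable by (10).

Next fix $\omega$ with $a(\omega)<0$, and let $I_\omega=\{k\in I:u^{k+1}(\omega)>0\}$. For $k\in I_\omega$ and the corresponding index $j$ in (11), we have $S_{k+1}-S_j\ge M_{k+1}-M_j\geq 0$. Thus, at $\omega$,

$$u^{k+1}\le W,\qquad |a|\sum_{i=j}^km_i\le W_{k+1}-W_j.\tag{15}$$

Every finite subset of $I_\omega$ is covered by disjoint intervals $[j,k]$ of this kind: take the interval of its largest element, then that of the largest element not yet covered, and so on. Adding the inequalities in (15), we obtain

$$|a(\omega)|\sum_{k\in I_\omega}m_k\le W(\omega).$$

Since $\lim_k\|u^k\|_p>0$, (4) and (15) provide a constant $c$, independent of $\omega$ and $k$, with $y^{k+1}(\omega)\le cW(\omega)^{p-1}$ for $k\in I_\omega$. For the other $k\in I$ we have $y^{k+1}(\omega)=0$. Therefore

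$$\sum_{k\in I}m_k\langle a^-,y^{k+1}\rangle\le c\int W^p\,d\mu<\infty,$$

and (14) follows. □

### 4.2 Constraints with any weaker modulus of continuity

We now construct a problem whose multipliers escape from each constraint to the next. At the $j$-th stage, constraint $j$ keeps the primal iterate positive and loses its multiplier, while constraint $j+1$ is violated and gains one. At that scale constraint $j+1$ is almost positively homogeneous, so very little norm is lost in the exchange. The next lemma provides its shape.

**Lemma 3.** *For $\epsilon\in(0,1)$ put $K=8/\epsilon$ and $\delta=\epsilon K^{-1/\epsilon}$. Define*

$$\psi(t)=\begin{cases}1&\text{if }t\le\delta,\\ \min\{(t/\delta)^\epsilon,K\}&\text{if }t\ge\delta,\end{cases}\qquad\Psi(t)=\int_0^t\psi(\tau)\,d\tau.$$

*Then $\Psi$ is convex, $\psi$ is Lipschitz continuous, $1\le\psi\le K$, and*

*i) $t\psi(t)-\Psi(t)\le\epsilon\Psi(t)$ for $t\ge0$,*

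*ii) $t^2\le\epsilon\Psi(t)$ for $0\le t\le4$.*

*Proof.* The first assertions are clear. The function $\psi(t)/t^\epsilon$ is nonincreasing on $(0,\infty)$, so $\Psi(t)\ge t\psi(t)/(1+\epsilon)$, which is (i). For $t\le\epsilon$, (ii) follows from $\Psi(t)\ge t$. For $\epsilon\le t\le4$ we have $\psi(t)=K$, so $\Psi(t)\ge tK/2\ge t^2/\epsilon$. □

In the rest of this subsection we fix the following data:

- a partition of $\Omega$ into sets $\Omega^1,\Omega^2,\dots$ of positive measure, which exists when $\mathcal L^p$ is infinite dimensional;
- an everywhere positive $\kappa\in\mathcal L^p$;
- a nondecreasing $\varphi:(0,\infty)\to(0,\infty)$ with $\varphi(t)/t\to\infty$ as $t\downarrow0$;
- a constant $C\ge1$ with $1/C\le\lambda_k\le C$ for all $k$, and a number $\gamma\in(0,1)$.

Put $\kappa_j=\|\kappa1_{\Omega^j}\|_p$ and $e_j=\kappa1_{\Omega^j}/\kappa_j$. Choose $\epsilon_j\in(0,1)$ with

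$$4s(C+5)\sum_{j\ge1}\epsilon_j\le1-\gamma^r.\tag{16}$$

Let $K_j,\delta_j,\psi_j,\Psi_j$ be given by Lemma 3 for $\epsilon=\epsilon_j$. For $\beta_j>0$ define $P_j(x)=\beta_j^2\Psi_j(x/\beta_j)$. Then $P_j(x)=\beta_jx$ for $x\le\delta_j\beta_j$, and $\beta_j\le P_j'\le K_j\beta_j$.

We choose $\beta_1,\beta_2,\dots$ successively, so small that the following conditions hold for all $j$.

B1: $4\beta_{j+1}\le\delta_j\beta_j$ and $8(C+1)\beta_j^2\le1$.

B2: $\sum_{i>j}K_i\beta_i\le\epsilon_j\beta_j$.

B3: $D_{h^*}(u,u')\le\epsilon_j\|u-u'\|_p$ whenever $\|u\|_p,\|u'\|_p\le1$ and $\|u-u'\|_p\le8CK_j\beta_j^2$.

B4: $|P_j'(x)-P_j'(x')|\le\kappa_{j+1}\varphi(|x-x'|)$ for all $x\ne x'$.

For B2 it suffices to require $K_i\beta_i\le2^{j-i}\epsilon_j\beta_j$ for all $j<i$. Condition B3 holds for small $\beta_j$ because $(h^*)'$ is uniformly continuous on the unit ball. For B4, let $\Lambda_j$ be the Lipschitz constant of $\psi_j$. Then

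$$|P_j'(x)-P_j'(x')|\le\min\{\Lambda_j|x-x'|,\ K_j\beta_j\},$$

and $\Lambda_j$ does not depend on $\beta_j$. Choose $\tau>0$ with $\Lambda_jt\le\kappa_{j+1}\varphi(t)$ on $(0,\tau]$, and then require $K_j\beta_j\le\kappa_{j+1}\varphi(\tau)$. Note that B1 implies $\beta_{j+1}\le\beta_j/4$.

Our problem is defined by $g(x)=x^2/2$ and $G(x)=\sum_jG_j(x)e_j$, where

$$G_1(x)=-\beta_1x,\qquad G_{j+1}(x)=P_j(x)-(\beta_j+\beta_{j+1})x.\tag{17}$$

Each $G_j$ is convex and differentiable, with $G_j(0)=0$ and $G_j'\ge-\beta_j$. By B1,

$$G_i(x)=-\beta_ix\qquad\text{whenever }i\le j\text{ and }x\le4\beta_j.\tag{18}$$

By B2, $G(x)$ and $G'(x)$ belong to $\mathcal L^p$, and by B4, (3) holds. The point $0$ is feasible and minimizes $g$. Moreover $G'(0)<0$ everywhere, so $(0,0)$ is the only KKT pair.

We run the exact iteration (1)–(2), with $\theta=0$ or $\theta=1$, from $x^0=0$ and $u^0=e_1$. Thus $y^0=e_1^{p-1}$ and $\|y^0\|_q=1$. By induction, $u^k=\sum_ju^k_je_j$ and $y^k=\sum_jy^k_je_j^{p-1}$ with nonnegative coefficients, and $y_j^k>0$ exactly when $u_j^k>0$. The norms of $u^k$ and $y^k$ are the $\ell_p$ and $\ell_q$ norms of their coefficients. The relations (9) become

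$$u_j^{k+1}=\big(u_j^k+t_kG_j(x^{k+1})\big)^+,\tag{19}$$

$$\theta(x^{k+1}-x^k)+t_k\Big[x^{k+1}+\sum_jy_j^{k+1}G_j'(x^{k+1})\Big]=0.\tag{20}$$

**Lemma 4.** *Let $E_k=\frac\theta2(x^k)^2+h^*(u^k)$. Then, writing $x=x^{k+1}$,*

$$E_k-E_{k+1}=\frac\theta2(x-x^k)^2+t_kx^2+D_{h^*}(u^k,u^{k+1})+t_k\sum_jy_j^{k+1}\big[xG_j'(x)-G_j(x)\big].\tag{21}$$

*Moreover $x^k\ge0$, $\|u^k\|_p\le1$ and $\|y^k\|_q\le1$ for all $k$.*

*Proof.* There is no truncation in (19) when $y_j^{k+1}>0$. Hence

$$h^*(u^k)-h^*(u^{k+1})=D_{h^*}(u^k,u^{k+1})-t_k\sum_jy_j^{k+1}G_j(x).$$

Also $\frac\theta2[(x^k)^2-x^2]=\frac\theta2(x-x^k)^2+\theta x(x^k-x)$. Adding these equalities and using (20) gives (21).

All terms in (21) are nonnegative, by convexity and $G_j(0)=0$. So $E_k\le E_0=1/s$, which gives the bounds on the norms. Finally, if $x^k\ge0>x^{k+1}$, then (18) makes the left hand side of (20) negative, which is impossible. □

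We now divide the iterations into stages. Let

$$T_j=\{k\ge0:\ x^k\le4\beta_j\ \text{ and }\ u_i^k=0\text{ for all }i<j\},\qquad I_j=T_j\setminus T_{j+1}.$$

Clearly $0\in T_1$ and $T_{j+1}\subset T_j$.

**Lemma 5.** *If $k\in T_j$, then $k+1\in T_j$. Consequently each $I_j$ is an interval of integers, possibly empty or infinite. Furthermore,*

$$\sum_{k\in I_j}t_kP_j(x^{k+1})\le4.\tag{22}$$

*Proof.* We first show that

$$u_i^k=0\text{ for all }i<j\quad\Longrightarrow\quad\theta(x^{k+1}-x^k)+t_kx^{k+1}\le2t_k\beta_j.\tag{23}$$

Suppose that $i<j$ and $y_i^{k+1}>0$. Then (19) gives $G_i(x^{k+1})>0$. So $x^{k+1}>0$ and, by convexity, $G_i'(x^{k+1})>0$. Thus the terms with $i<j$ in (20) are nonnegative. The remaining terms of the sum add up to at least $-\sum_{i\ge j}\beta_i\ge-2\beta_j$. This proves (23).

If $k\in T_j$, then (23) gives $x^{k+1}\le\max\{x^k,2\beta_j\}\le4\beta_j$. By (18) and (19), $u_i^{k+1}=0$ for $i<j$, so $k+1\in T_j$. We also get

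$$u_j^{k+1}=(u_j^k-t_k\beta_jx^{k+1})^+.\tag{24}$$

Next we estimate $\sum_{k\in I_j}t_kx^{k+1}$, distinguishing three kinds of steps.

a) The steps with $u_j^{k+1}>0$ contribute at most $1/\beta_j$, by (24) and Lemma 4.

b) There is at most one step with $u_j^k>0=u_j^{k+1}$, and at most one with $k+1\notin I_j$. Each contributes at most $4C\beta_j$.

c) The remaining steps are consecutive, and satisfy $u_j^k=0$ and $k+1\in I_j$. For them $u_i^{k+1}=0$ for all $i\le j$, so $k+1\notin T_{j+1}$ means that $x^{k+1}>4\beta_{j+1}$. Applying (23) with $j+1$ in place of $j$, we get $t_kx^{k+1}\le2\theta(x^k-x^{k+1})$. These steps contribute at most $8\beta_j$ in total.

By B1, therefore,

$$\beta_j\sum_{k\in I_j}t_kx^{k+1}\le1+8(C+1)\beta_j^2\le2.$$

Finally, (17) and (19) give

$$t_kP_j(x^{k+1})\le u_{j+1}^{k+1}-u_{j+1}^k+(\beta_j+\beta_{j+1})\,t_kx^{k+1}.$$

Summing over $I_j$ and using $0\le u_{j+1}^k\le1$, we bound the left hand side of (22) by $1+\frac54\cdot2\le4$. □

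**Theorem 3.** *Assume that $\mathcal L^p$ is infinite dimensional and that $0<\inf\lambda_k\le\sup\lambda_k<\infty$. Let $\kappa\in\mathcal L^p$ be positive, let $\gamma\in(0,1)$, and let $\varphi$ be positive and nondecreasing with $\varphi(t)/t\to\infty$ as $t\downarrow0$. Then there are a problem (P) in one variable and a point $y^0\ge0$ with $\|y^0\|_q=1$ such that:*

*i) $g(x)=x^2/2$, the constraints satisfy (3), and $(0,0)$ is the only KKT pair.*

*ii) Both the classical method and the doubly augmented Lagrangian method with $f(x)=x^2/2$, started at $(0,y^0)$, generate sequences with*

$$x^k\to0,\qquad y^k\rightharpoonup0,\qquad\lim_k\|y^k\|_q\ge\gamma.$$

*In particular, the multipliers of Algorithms III and IV need not converge strongly.*

*Proof.* Take the problem (17), for which (i) has already been checked. We estimate the terms of (21).

If $k$ belongs to no $I_j$, then it belongs to every $T_j$. In that case $x^k=0$ and $u^k=0$, so $E_k=0$ and all terms of (21) vanish.

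Let $k\in I_j$, and put $x=x^{k+1}$ and $d_k=t_kP_j(x)$. By Lemma 5, $0\le x\le4\beta_j$. Lemma 3(ii) gives

$$t_kx^2\le\epsilon_jd_k.\tag{25}$$

The last sum in (21) equals $\sum_iy_{i+1}^{k+1}[xP_i'(x)-P_i(x)]$. Its terms with $i<j$ vanish, because $x\le\delta_i\beta_i$. The term with $i=j$ is at most $\epsilon_jP_j(x)$, by Lemma 3(i). By B2, the terms with $i>j$ add up to at most

$$\sum_{i>j}K_i\beta_ix\le\epsilon_j\beta_jx\le\epsilon_jP_j(x).$$

Hence the last term of (21) is at most $2\epsilon_jd_k$.

The coordinates $i<j$ of $u^k$ and $u^{k+1}$ vanish. Also $|G_j(x)|=\beta_jx$, and $|G_{i+1}(x)|\le P_i(x)-\beta_ix+\beta_{i+1}x$ for all $i$. Using B2 again,

$$\|u^{k+1}-u^k\|_p\le t_k\sum_{i\ge j}|G_i(x)|\le t_k\sum_{i\ge j}P_i(x)\le2d_k\le8CK_j\beta_j^2.$$

By B3, $D_{h^*}(u^k,u^{k+1})\le2\epsilon_jd_k$.

In view of (22), the last three terms of (21), summed over all $k$, amount to at most $20\sum_j\epsilon_j$. For the first term we use $x^k\ge0$, $x^0=0$, (25) and (22):

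$$\sum_k\frac\theta2(x^{k+1}-x^k)^2\le\sum_k(x^{k+1})^2\le C\sum_kt_k(x^{k+1})^2\le4C\sum_j\epsilon_j.$$

In particular $x^k\to0$. By (4) and (16),

$$\lim_k\|y^k\|_q^r=s\lim_kE_k\ge1-4s(C+5)\sum_j\epsilon_j\ge\gamma^r.$$

Since $Y=\{0\}$, Proposition 1(iii) gives $y^k\rightharpoonup0$. □

The integrability exponent in Theorem 2 cannot be lowered either. Take $\Omega=[0,1]$ and $\kappa\equiv1$. The numbers $\Lambda_j$ do not depend on the partition, so we may choose $\mu(\Omega^{j+1})=(2+\Lambda_j)^{-j-1}$. On $\Omega^{j+1}$, the function $G'_x(\omega,\cdot)$ is then Lipschitz continuous with constant $\Lambda_j\,\mu(\Omega^{j+1})^{-1/p}$. As a function of $\omega$, this constant belongs to $\mathcal L^m[0,1]$ for every $m<p$.

**Corollary 2.** *Assume that $\mathcal L^p$ is infinite dimensional, that $0<\inf\lambda_k\le\sup\lambda_k<\infty$, and that $f=0$ or $f(x)=x^2/2$. Let $\varphi:(0,\infty)\to(0,\infty)$ be nondecreasing. The following are equivalent:*

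*i) The multipliers generated by (1)–(2) converge strongly, from every starting point with $y^0\ge0$, for every problem in one variable which has a KKT pair, a strongly convex objective, and constraints satisfying (3) for some $\kappa\in\mathcal L^p$.*

*ii) $\liminf_{t\downarrow0}\varphi(t)/t<\infty$.*

*Proof.* If (ii) fails, then (i) fails by Theorem 3. If (ii) holds, there are $\Lambda>0$ and $\tau_m\downarrow0$ with $\varphi(\tau_m)\le\Lambda\tau_m$. Dividing the segment between $x$ and $x'$ into $\lceil|x-x'|/\tau_m\rceil$ equal pieces, we get from (3) that

$$|G'(x)-G'(x')|\le\kappa\Lambda\,(|x-x'|+\tau_m).$$

Letting $m\to\infty$ shows that Theorem 2 applies. □
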